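# Release Probabilities of a Dynamic Stochastic Synapse Beyond the First Two Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

The "weight" of a biological synapse changes from one spike to the next. For their model of a single stochastic release site, Maass and Zador proved that two spikes can have release probabilities $p_1,p_2\in(0,1)$ exactly when $p_2>p_1(1-p_1)$.

We extend this theorem to longer trains, allowing the spike times to be chosen together with the five synaptic parameters. The inequalities $p_j>p_1(1-p_1-\dots-p_{j-1})$ are always necessary. We prove that they are sufficient for three spikes, and for any number of spikes if the expected number of releases is below 2. Neither the 3 nor the 2 can be increased. With no bound on the number of releases, the attainable sequences fill a fraction of the unit cube that is bounded below independently of the length of the train. Finally, for any prescribed train of $k$ spikes and prescribed time constants, we determine all release patterns that can be made arbitrarily likely. There are at most $(k-1)^2+3$ of them, and this bound is sharp.

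## 1 Introduction

A static synapse assigns one weight to all spikes that reach it. At a central release site, facilitation and depletion give each spike its own release probability [Dobrunz and Stevens, 1997]. It is natural to ask which sequences of such probabilities a single site can produce.

The closest earlier work is [Maass and Zador, 1999], which introduces the model used here. Its Theorem 3.1, which we call the *two-spike theorem*, answers the question for two spikes. The attainable pairs are those with $p_2>p_1(1-p_1)$, and all of them are reached on any given train by tuning two parameters. For three spikes that article turns from release probabilities to release patterns, and it leaves longer trains to simulation.

Later work has taken other directions. [Maass and Sontag, 2000] characterize the filters that networks of deterministic dynamic synapses can approximate. [Natschläger and Maass, 2001] compute, for a given synapse, the spike train that maximizes quantities such as the summed response. We share with them the idea of treating spike timing as a variable. [Nagumo and Sato, 1972] and [Nguyen et al., 2025] analyze deterministic threshold units with decaying memory, which are related to our count of release patterns. We know of no earlier characterization of the release probabilities of this model for more than two spikes.

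In this article we give such a characterization for three spikes, and for trains of any length with fewer than two expected releases. We also show that the attainable set stays large for arbitrarily long trains. Section 2 recalls the model. Sections 3.1 and 3.2 treat trains whose timing can be chosen, and sections 3.3 and 3.4 treat prescribed trains.

## 2 The Model for a Single Release Site

A synapse $S$ has parameters $C_0\ge0$ and $V_0,\alpha,\tau_C,\tau_V>0$. It receives spikes at times $t_1<\dots<t_k$, where $k\ge2$, with interspike intervals $I_j=t_{j+1}-t_j$. Each spike results in a release (R) or a failure (F). For a history $h$ of outcomes put

$$s_j=\sum_{i<j}e^{-(t_j-t_i)/\tau_C},\qquad D_j(h)=\sum_{i<j,\;h_i=R}e^{-(t_j-t_i)/\tau_V}. \tag{1}$$

Facilitation and depletion are described by $C(t_j)=C_0+\alpha s_j$ and $V(t_j)=(V_0-D_j(h))_+$, where $z_+=\max(z,0)$. Given $h$, spike $j$ causes a release with probability $1-e^{-C(t_j)V(t_j)}$.

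We use the normalized quantities

$$\rho=C_0V_0,\qquad u_j=\rho+\alpha V_0s_j,\qquad w_j(h)=\bigl(1-D_j(h)/V_0\bigr)_+ . \tag{2}$$

The conditional release probability is then

$$p_S(t_j\mid h)=1-e^{-u_jw_j(h)}, \tag{3}$$

and $p_S(t_j)$ is its average over histories. Note that $u_j$ does not depend on $h$, that $u_j>\rho$ for $j\ge2$, and that $p_S(t_1)=1-e^{-\rho}$. Multiplying all spike times and both time constants by a common factor changes none of these probabilities.

A *profile* is a vector $\langle p_1,\dots,p_k\rangle\in(0,1)^k$. It is *attainable* if $p_S(t_j)=p_j$ for all $j$, for some synapse and some spike train. We write $P_j=p_1+\dots+p_j$. For an attained profile, this is the expected number of releases among the first $j$ spikes.

## 3 Results

### 3.1 Different "Weights" for Any Number of Spikes

After a run of failures a synapse is facilitated and not depleted at all. This gives a lower bound on every release probability. Our main result says when these bounds are the only constraints.

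**Theorem 3.1** *Every attainable profile satisfies*

$$p_j>p_1\cdot(1-p_1-\dots-p_{j-1})\qquad\text{for } j=2,\dots,k. \tag{4}$$

*Conversely, assume that $k\le3$, or that $k$ is arbitrary and $P_k<2$. Then every profile that satisfies (4) is attainable. The first interval $I_1$ can be prescribed, and all ratios $I_j/I_1$ can be kept arbitrarily close to 1.*

The proof is given in Appendix A.1.

For $k=2$, condition (4) is that of the two-spike theorem. For three spikes the attainable region is exactly

$$p_2>p_1(1-p_1),\qquad p_3>p_1(1-p_1-p_2).$$

Some freedom in the timing is unavoidable in Theorem 3.1. On a fixed train the profile is a locally Lipschitz function of five parameters, so for $k\ge6$ it ranges over a set of measure zero.

The two restrictions in the theorem reflect a constraint that first appears at the fourth spike.

**Theorem 3.2** *Let $p_1,p_2,p_3\in(0,1)$ satisfy $p_2<p_1$ and $P_3>2$. There is a $\delta>0$ such that $p_S(t_4)\ge\delta$ for every synapse and spike train whose first three release probabilities are $p_1,p_2,p_3$.*

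*Consequently, for every $k\ge4$ and $\varepsilon>0$, some profile with $P_k<2+\varepsilon$ satisfies (4) and is not attainable.*

The proof is given in Appendix A.2.

### 3.2 Long Spike Trains with Many Releases

Theorem 3.2 might suggest that constraints accumulate with each spike until almost no profile survives. This does not happen. The randomness of earlier releases spreads the depletion over many distinct values, and a later spike can be timed so that only histories below a chosen value can release. The mechanism resembles systematic sampling with prescribed inclusion probabilities [Madow, 1949].

**Theorem 3.3** *Let a profile and a set $J\subseteq\{1,\dots,k\}$ with $1\in J$ be given. Put*

$$\mu_j=\prod_{i\in J,\;i<j}\max(p_i,1-p_i).$$

*Assume that every index $j\ge2$ is of one of the following types:*

- *(a) $j\in J$ and $p_j>p_1$;*
- *(b) $j\notin J$, $j-1\in J$ and $p_j>1-p_{j-1}$;*
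- *(c) $j\notin J$, $j-1\notin J$ and $p_j>\mu_j$.*

*Then the profile is attainable.*

The proof is given in Appendix A.3.

For example, suppose that $p_1=1/3$, $p_2=\dots=p_n=1/2$ and $p_{n+1}>1/2$. Then any number of further release probabilities can be prescribed freely in $(2^{1-n},1)$.

Most profiles with small $p_1$ admit a suitable set $J$. For $x\in(0,1)$, let $f_k(x)$ be the volume of the set of $\langle p_2,\dots,p_k\rangle$ for which $\langle x,p_2,\dots,p_k\rangle$ is attainable.

**Theorem 3.4** *For every $x\in(0,1)$ one has $\inf_k f_k(x)>0$. There is an absolute constant $K$ such that, for all $k\ge2$ and $x\in(0,1)$,*

$$x(1-x)\;\le\;1-f_k(x)\;\le\;K\,x\ln(e/x). \tag{5}$$

*In particular, the volume of the attainable subset of $(0,1)^k$ is bounded below by a positive constant that does not depend on $k$.*

The proof is given in Appendix A.4.

The left side of (5) is the fraction that the two-spike theorem already excludes. For small $x$, all later spikes together therefore increase the excluded fraction by at most a logarithmic factor.

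### 3.3 Release Probabilities on Prescribed Spike Trains

For three spikes, a choice between two fixed trains can replace the free choice of timing.

**Theorem 3.5** *Let two arbitrary trains of three spikes be given, the first with $I_2>I_1$ and the second with $I_1/2<I_2<I_1$. Every triple that satisfies (4) is attained on at least one of them by tuning the five parameters. Those with $p_1+p_2\ge1$ are all attained on the first. No single train attains every triple that satisfies (4).*

The proof is given in Appendix A.5.

If only $C_0$ and $V_0$ can be tuned, one can still control the first release probability and the expected total. The case $k=2$ of the next statement is the two-spike theorem, and the proof follows the continuity argument of [Maass and Zador, 1999].

**Theorem 3.6** *Let a train of $k$ spikes, values of $\alpha,\tau_C,\tau_V$, and $p_1\in(0,1)$ be given. One can choose $C_0,V_0$ so that $p_S(t_1)=p_1$ and $\sum_jp_S(t_j)=N$ if and only if*

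$$1-(1-p_1)^k<N<p_1+k-1 .$$

**Proof:** The upper bound is clear. The lower bound follows from $N\ge1-\Pr[F^k]$ and $\Pr[F^k]=e^{-(u_1+\dots+u_k)}<(1-p_1)^k$.

For the converse, fix $\rho$ with $1-e^{-\rho}=p_1$ and put $C_0=\rho/V_0$. As $V_0\to0$, at most one release can occur and all $u_j$ tend to $\rho$. Hence $N\to1-(1-p_1)^k$. As $V_0\to\infty$, we have $w_j\to1$ and $u_j\to\infty$ for $j\ge2$. Hence $N\to p_1+k-1$. By continuity all intermediate values occur. ∎

### 3.4 Release Patterns for Any Number of Spikes

Fix a spike train and the time constants. Call a pattern $q\in\{R,F\}^k$ *separated* if

$$D_i(q)<D_j(q)\quad\text{whenever } i,j\ge2,\ q_i=R,\ q_j=F .$$

This condition can be checked directly from (1).

**Theorem 3.7** *Let a train of $k$ spikes and values of $\tau_C,\tau_V$ be given.*

*(i) Every separated pattern can be made arbitrarily likely by tuning $\alpha,C_0,V_0$.*

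*(ii) Suppose that $q$ violates the condition at a pair $i,j$, and put $\Gamma=\max(1,s_i/s_j)$. Then for all $\alpha,C_0,V_0$,*

$$\Pr[q]\le\Gamma\,(1+\Gamma)^{-1-1/\Gamma}<1 .$$

*(iii) There are at most $(k-1)^2+3$ separated patterns. Equality holds if $\tau_V\ge k(t_k-t_1)$.*

The proof is given in Appendix A.6.

For $k=3$, the pattern FFR is never separated, RRF is separated exactly when $D_2<D_3$, and the other six patterns always are. The case $\Gamma=1$ gives the bound $1/4$. This recovers the classification in Theorems 3.2–3.4 of [Maass and Zador, 1999], whose arguments for RRF and FFR are the model for part (ii).

Part (iii) rests on a deterministic threshold rule of the kind studied by [Nagumo and Sato, 1972]. For a leaky integrate-and-fire neuron with $T$ equal time steps and constant input, [Nguyen et al., 2025] prove the tight bound $(T^2+T+2)/2$ on the number of output sequences. Our count uses the analogous bound for arbitrary spike times.

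## 4 Discussion

The inequality of the two-spike theorem is the first in a family of inequalities. When the timing can be chosen, this family describes the attainable release probabilities exactly for three spikes, and for any train with fewer than two expected releases. Further constraints begin as soon as either limit is exceeded. Even so, the attainable set retains a volume bounded away from zero at all lengths. On a prescribed train with fixed time constants, by contrast, only quadratically many of the $2^k$ release patterns can be made reliable.

These results concern the range of the model. The constructions may require extreme parameter values and very precise timing, and we do not claim that these are physiological. We have not obtained an exact description for $k\ge4$ and $P_k\ge2$, and we leave open whether the logarithm in (5) is needed.

## A Appendix

Whenever a target profile is given, $\rho$ is defined by $1-e^{-\rho}=p_1$. Two of the constructions use the following lemma, which lets each interval control the facilitation at the next spike.

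**Lemma A.1** *Let $\rho,V_0>0$, $0<a<b$ and $U>1$ be given. There are $C_0,\alpha,\tau_C$ with $C_0V_0=\rho$ such that, on every train and for $2\le j\le k$,*

$$I_{j-1}\le a\ \Rightarrow\ u_j\ge U,\qquad I_{j-1}\ge b\ \Rightarrow\ u_j\le\rho+k/U .$$

**Proof:** Take $\tau_C=(b-a)/(2\ln U)$ and $\alpha V_0=e^{(a+b)/(2\tau_C)}$. Then use $e^{-I_{j-1}/\tau_C}\le s_j\le k\,e^{-I_{j-1}/\tau_C}$. ∎

We will choose the intervals one after another by the intermediate value theorem. This is possible because $p_S(t_j)$ is continuous in $I_{j-1}$, and $I_{j-1}$ has no effect on earlier spikes.

### A.1 Proof of Theorem 3.1

**Necessity.** The history $F^{j-1}$ has positive probability, and by the union bound this probability is at least $1-P_{j-1}$. After this history $w_j=1$ and $u_j>\rho$. Hence $p_j>p_1\Pr[F^{j-1}]\ge p_1(1-P_{j-1})$.

**Sufficiency for $P_k<2$.** Put $V_0=1$, and suppose that $1-e^{-(t_k-t_1)/\tau_V}\le\varepsilon\le1/2$. Write $\omega_j=1-e^{-I_{j-1}/\tau_V}>0$. Before any release $w_j=1$. After one release $\omega_j\le w_j\le\varepsilon$. After two releases $w_j=0$, because $D_j\ge2(1-\varepsilon)\ge1$.

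Suppose that the first $j$ spikes have release probabilities $p_1,\dots,p_j$. Let $z_j$ and $y_j$ be the probabilities of no release and of two releases among them. With $\sigma=u_1+\dots+u_j$ we have

$$z_j=e^{-\sigma},\qquad y_j\le\varepsilon\sigma,\qquad P_j=1-z_j+y_j .$$

Therefore $z_jy_j\le\varepsilon$, and one of $z_j,y_j$ is at most $\sqrt\varepsilon$. The last identity now gives

$$z_j\le(1-P_j)_++\sqrt\varepsilon,\qquad y_j\le(P_j-1)_++\sqrt\varepsilon .$$

Thus, once $p_1,\dots,p_{j-1}$ have been attained,

$$\begin{aligned}
p_S(t_j)&\le\bigl((1-P_{j-1})_++\sqrt\varepsilon\bigr)(1-e^{-u_j})+\varepsilon u_j,\\
p_S(t_j)&\ge\bigl(\min(1,2-P_{j-1})-\sqrt\varepsilon\bigr)(1-e^{-u_j\omega_j}).
\end{aligned} \tag{6}$$

These estimates hold for arbitrary positive values of $u_2,\dots,u_j$.

By (4) and $P_k<2$, we can fix $\varepsilon$ so small that, for $2\le j\le k$,

$$p_1\bigl((1-P_{j-1})_++\sqrt\varepsilon\bigr)+\varepsilon\rho\;<\;p_j\;<\;\min(1,2-P_{j-1})-\sqrt\varepsilon . \tag{7}$$

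Fix any $\eta\in(0,1]$. All intervals will lie in $[1,1+\eta]$. Define $\tau_V$ by $1-e^{-2k/\tau_V}=\varepsilon$, so that $\omega_j\ge1-e^{-1/\tau_V}$. Apply Lemma A.1 with $a=1$ and $b=1+\eta$.

If $U$ is large, (6) and (7) give $p_S(t_j)>p_j$ at $I_{j-1}=1$, and $p_S(t_j)<p_j$ at $I_{j-1}=1+\eta$. The required size of $U$ does not depend on the earlier intervals. We can therefore choose $I_1,\dots,I_{k-1}$ in turn to attain $p_2,\dots,p_k$. Rescaling time gives $I_1$ its prescribed value.

**Sufficiency for $k\le3$.** For $k=2$ one always has $P_k<2$. For $k=3$ apply Theorem 3.5 to two trains with the prescribed $I_1$ and with $I_2/I_1$ close to 1. Its proof uses only (6) and (7) from this subsection. ∎

### A.2 Proof of Theorem 3.2

Suppose that a sequence of synapses and trains attains $p_1,p_2,p_3$ while $p_S(t_4)\to0$. Rescale time so that $\tau_V=1$ throughout. All limits refer to this sequence.

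We have $\Pr[RR]\ge P_2-1>0$ and $\Pr[RRR]\ge P_3-2>0$. Since RR minimizes $w_3$,

$$P_3-2\le p_S(t_3\mid RR)\le p_3 .$$

Thus $u_3w_3(RR)$ is bounded away from zero, and $\Pr[RRF]\ge(P_2-1)(1-p_3)$. The latter bound forces $u_4w_4(RRF)\to0$. Since $w_3(RR)>0$,

$$w_4(RRF)=1-e^{-I_3}\bigl(1-w_3(RR)\bigr)\ge\max\bigl(w_3(RR),\,1-e^{-I_3}\bigr).$$

Together with $u_4\ge\rho$, these facts give

$$w_3(RR)\to0,\qquad I_3\to0,\qquad u_3\to\infty,\qquad u_4/u_3\to0 .$$

If $I_3\le I_2$, then $s_4\ge e^{-I_2/\tau_C}\ge s_3/2$, and so $u_4\ge u_3/2$. Hence eventually $I_2<I_3$, and $I_2\to0$.

Put $\lambda=e^{-I_1}$. Since $D_3(RR)=e^{-I_2}(1+\lambda)$ and $w_3(RR)$ tends to zero through positive values,

$$V_0=(1+\lambda)(1+o(1)). \tag{8}$$

It follows that eventually $w_2(R)=1-\lambda/V_0\ge1/3$. Then $p_2\ge1-e^{-u_2/3}$, so $u_2$ is bounded. Consequently $\Pr[FFR]=e^{-\rho-u_2}(1-e^{-u_3})$ is bounded away from zero, which forces

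$$w_4(FFR)=(1-e^{-I_3}/V_0)_+\to0 .$$

Thus $\limsup V_0\le1$, and (8) gives $\lambda\to0$. But then $w_2(R)\to1$ and $p_2\ge1-e^{-\rho w_2(R)}\to p_1$. This contradicts $p_2<p_1$.

For the last assertion, choose such a triple with $P_3<2+\varepsilon/2$, and take $p_4,\dots,p_k$ sufficiently small. Condition (4) holds for $j=2$ because $p_2>1-p_1$. For $j\ge3$ its right side is negative. ∎

### A.3 Proof of Theorem 3.3

**Parameters.** Put $\tau_V=1$ and $V_0=e^{-L}$. Choose $L\ge2$ so large that every $j$ of type (c) satisfies

$$\mu_j':=\prod_{i\in J,\;i<j}\bigl(\max(p_i,1-p_i)+2V_0\bigr)<p_j .$$

Put $\beta=e^{-4kL}$, $\eta_j=(\beta/4)^j$ and $\delta=\eta_k/4$. Apply Lemma A.1 with $a=2L$ and $b=4L$. We will take $U$ large in terms of $L$ and the profile only.

We choose $I_{j-1}$ in

$$[2L,4L]\ \text{ for type (a)},\qquad[L,L+1]\ \text{ for type (b)},\qquad[\eta_j,L+1]\ \text{ for type (c)} .$$

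Assume that the earlier intervals have been chosen in this way and attain $p_1,\dots,p_{j-1}$. We consider only histories of positive probability.

Let $D_i^+(h)$ equal $D_i(h)+1$ if $h_i=R$, and $D_i(h)$ otherwise. Then $D_{i+1}=e^{-I_i}D_i^+$. A release requires $D_i<V_0$, so by induction

$$D_i^+<1+V_0<2. \tag{9}$$

**An interval that gives too large a probability.** Take $I_{j-1}=2L$ for type (a), and $I_{j-1}=L+1$ for the other types. Then $u_j\ge U$, and (9) gives $w_j\ge1-2/e>1/4$. Hence $p_S(t_j)\ge1-e^{-U/4}>p_j$ for large $U$.

It remains to find an admissible interval with $p_S(t_j)<p_j$.

For type (a), take $I_{j-1}=4L$. Then $p_S(t_j)\le1-e^{-\rho-k/U}<p_j$ for large $U$.

For type (b), take $I_{j-1}=L$. A release at spike $j-1$ then gives $D_j\ge V_0$, so $p_S(t_j)\le1-p_{j-1}<p_j$.

For type (c) we need three observations.

**1. Every history of length $j-1$ has probability at most $\mu_j'$.** If $i<j$ is of type (a), then (9) gives $w_i\in[1-2V_0,1]$. For $u>0$ and $0<\xi\le1/2$,

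$$e^{-u(1-\xi)}-e^{-u}\le u\xi e^{-u(1-\xi)}\le\xi .$$

So the conditional release probabilities at spike $i$ all lie within $2V_0$ of their average $p_i$. Multiply the resulting bounds over $i\in J$, including $i=1$.

**2. Almost all probability lies on regular histories.** Call a history *regular* if $V(t_i)<\delta$ at each of its failures with $i\notin J$. For $i\notin J$ we have $I_{i-1}\le2L$, hence $u_i\ge U$. Since $V_0<1$, the irregular histories have total probability at most $ke^{-U\delta}$. Every regular history satisfies

$$D_i^+>V_0-\delta\qquad\text{for } i\notin J. \tag{10}$$

**3. Distinct regular histories of length $j-1$ have values of $D_{j-1}^+$ at least $\eta_j$ apart.** Let $i$ be the last position where two such histories differ, say $h_i=R$ and $h_i'=F$. Then

$$D_{j-1}^+(h)-D_{j-1}^+(h')=e^{-(t_{j-1}-t_i)}\bigl[\,1+D_i(h)-D_i(h')\,\bigr].$$

The first factor is at least $\beta$. If $i=1$, the bracket equals 1. If $i$ is of type (a) or (b), the bracket is at least $1-2e^{-L}>1/2$. If $i$ is of type (c), then (9) and (10) at position $i-1$ show that it is at least

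$$1-e^{-\eta_i}(1+\delta)\ge\eta_i/2-\delta\ge\eta_i/4 .$$

In every case the difference is at least $\beta\eta_{j-1}/4=\eta_j$.

Now take $I_{j-1}=\eta_j$. By (10), a regular history can release at spike $j$ only if

$$V_0-\delta<D_{j-1}^+<V_0e^{\eta_j}.$$

This window has length at most $\delta+2V_0\eta_j<\eta_j$, so at most one regular history falls into it. Hence $p_S(t_j)\le\mu_j'+ke^{-U\delta}<p_j$ for large $U$. The intermediate value theorem completes the induction. ∎

### A.4 Proof of Theorem 3.4

The set of all vectors of release probabilities is a continuous image of a $\sigma$-compact set, so the volumes are well defined. The left inequality in (5) is (4) for $j=2$.

Let $p_1=x$, and let $p_2,p_3,\dots$ be independent and uniform on $(0,1)$. We construct a set $J$ for the whole infinite sequence. If all conditions of Theorem 3.3 hold, then every initial segment is attainable.

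Put $a=\max(x,1/2)$ and $b=(1+a)/2$. Call an even index $i$ *good* if $a<p_i<b$ and $p_{i+1}>1/2$. These events are independent, and each has probability $g=(1-a)/4$. Fix an even $n\ge2$, let $m$ be the first good index with $m\ge n$, and put

$$J=\{1,\dots,m\}\cup\{i:\ i\text{ is good}\}.$$

Condition (b) always holds, because it only arises directly after a good index. Condition (a) can fail only if $p_j\le x$ for some $2\le j\le m$. The event $\{m\ge j-1\}$ is independent of $p_j$. Thus (a) fails with probability at most

$$x\sum_{j\ge2}\Pr[m\ge j-1]=x\,\mathbf E[m]=x\bigl(n+2(1-g)/g\bigr). \tag{11}$$

Condition (c) arises only for $j\ge n+2$. Let $G_j$ be the number of good indices $i\le j-2$. Then $\mu_j\le b^{G_j}$, and $G_j$ is independent of $p_j$. With $\gamma=1-g(1-b)<1$, condition (c) fails with probability at most

$$\sum_{j\ge n+2}\mathbf E[b^{G_j}]=\sum_{j\ge n+2}\gamma^{\lfloor j/2\rfloor-1}=\frac{2\gamma^{n/2}}{1-\gamma}. \tag{12}$$

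For $x\le1/2$ we have $g=1/8$ and $\gamma=31/32$. Take $n=2\lceil32\ln(64/x)\rceil$. The sum of (11) and (12) is then at most $x(64\ln(64/x)+17)$. For $x>1/2$ the right inequality in (5) is trivial if $K\ge2$. This proves (5). The assertion about the total volume follows by integrating over small $x$.

Finally, let $x$ be arbitrary. Condition on the event that $2,4,\dots,n$ are all good and that $p_j>x$ for all odd $j$ with $3\le j<n$. This event has positive probability, independent of $k$. On it we have $m=n$, and (a) holds. The calculation in (12) bounds the conditional probability that (c) fails by $2b^{n/2}/(1-\gamma)$. For large $n$ this is below $1/2$. Hence $\inf_kf_k(x)>0$. ∎

### A.5 Proof of Theorem 3.5

Put $r=I_2/I_1$ and $\zeta=e^{-I_1/\tau_C}\in(0,1)$. Then

$$\kappa:=\frac{u_3-\rho}{u_2-\rho}=\zeta^{r-1}(1+\zeta).$$

The parameter $\tau_C$ sets $\kappa$, after which $\alpha$ can give $u_2$ any value above $\rho$.

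For $r>1$, the ratio $\kappa$ takes all values in $(0,2)$. For $1/2<r<1$, it tends to infinity as $\zeta\to0$. At $\zeta=1$ it has value 2 and logarithmic derivative $r-1/2>0$. So it takes all values in $(\kappa_0,\infty)$, for some $\kappa_0<2$.

**Case $P_2<1$.** Here $P_3<2$. Put $V_0=1$, and for the moment regard $u_2,u_3$ as free variables. By (6) and (7), for all large $\tau_V$ there are, on each train, values $u_2,u_3>\rho$ that yield $p_2,p_3$. They satisfy

$$0\le p_j-\Pr[F^{j-1}]\,(1-e^{-u_j})\le\varepsilon u_j\qquad(j=2,3),$$

where $\varepsilon\to0$ as $\tau_V\to\infty$.

It follows that $u_2$ tends to the finite solution $u$ of $(1-p_1)(1-e^{-u})=p_2$, and that $\Pr[FF]\to1-P_2$. If $p_3<1-P_2$, then $u_3$ tends to the solution of $(1-P_2)(1-e^{-u})=p_3$. Otherwise $u_3\to\infty$. By (4), both limits exceed $\rho$.

The required value of $\kappa$ therefore has the same limit $\kappa^*\in(0,\infty]$ on both trains. For large $\tau_V$, it is available on the first train if $\kappa^*<2$, and on the second if $\kappa^*\ge2$.

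**Case $P_2\ge1$.** We use the first train. We will fix $\lambda=e^{-I_1/\tau_V}\in(0,1)$ below. Put $V_0=\lambda+\xi$, and let $\xi$ decrease to 0. Then $w_2(R)$ is positive and tends to 0.

For small $\xi$, the equation

$$p_2=(1-p_1)(1-e^{-u_2})+p_1(1-e^{-u_2w_2(R)})$$

has a solution $u_2>\rho$. Since $p_2\ge1-p_1$, this solution tends to infinity. Thus $\Pr[FF]\to0$, and the total probability of RF and FR tends to $M:=2-P_2>0$. Moreover,

$$w_3(RF)\to1-\lambda^r,\qquad w_3(FR)\to1-\lambda^{r-1},\qquad w_3(RR)\to w^*:=\bigl(1-\lambda^{r-1}(1+\lambda)\bigr)_+ .$$

Keeping $u_2$ fixed, we can give $u_3$ any value in $(\rho,u_2]$.

If $p_3<M$, fix $\lambda$ so close to 1 that $\rho(1-\lambda^r)<p_3$. For small $\xi$, values of $u_3$ near $\rho$ give $p_S(t_3)<p_3$. The value $u_3=u_2$ gives $p_S(t_3)\ge M-o(1)>p_3$.

If $p_3\ge M$, fix $\lambda$ so that $w^*>0$ and $p_1M+\rho w^*<p_3$. This is possible because $\lambda^{r-1}(1+\lambda)$ increases continuously from 0 to 2. For small $\xi$, values of $u_3$ near $\rho$ again give $p_S(t_3)<p_3$. The value $u_3=u_2$ gives $p_S(t_3)\to1$.

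In both subcases an intermediate value of $u_3$ attains $p_3$.

**No single train suffices.** If $I_2\ge I_1$, then $u_3\le2u_2$. For fixed $p_1,p_2$ with $P_2<1$, the inequality $p_2\ge(1-p_1)(1-e^{-u_2})$ bounds $u_2$. Hence $p_3$ is bounded away from 1.

If $I_2\le I_1$, then $u_3\ge u_2$ and $w_3(RF)\ge w_2(R)$. For $P_2>1$, the number $c=p_S(t_2\mid R)$ lies in $[P_2-1,p_2]$. Hence

$$p_3\ge p_1(1-c)c\ge p_1(1-p_2)(P_2-1)>0 .$$

In either case the train misses some triples that satisfy (4). ∎

### A.6 Proof of Theorem 3.7

**(i)** For $q=F^k$, take $C_0=0$ and $V_0=1$, and let $\alpha\to0$.

For any other separated pattern, $D_j(q)>0$ at every failure with $j\ge2$. We can therefore choose $V_0>0$ with $D_i(q)<V_0$ at all releases and $V_0\le D_j(q)$ at all failures with $j\ge2$. Along $q$ these failures are certain, and $V$ is positive at each release. If $q_1=R$, let $C_0\to\infty$, with any fixed $\alpha$. If $q_1=F$, take $C_0=0$ and let $\alpha\to\infty$.

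**(ii)** Along $q$ we have $w_j\ge w_i$ and $u_j\ge u_i/\Gamma$. With $z=e^{-u_iw_i}$, the two factors for spikes $i$ and $j$ give

$$\Pr[q]\le(1-z)z^{1/\Gamma}.$$

The right side is largest at $z=1/(1+\Gamma)$, where it equals the stated bound.

**(iii)** On a train of $m$ spikes, consider the rule that releases at spike $j$ exactly when $D_j<\theta$, for a threshold $\theta>0$. The separated patterns that start with R are precisely its outputs on $t_1,\dots,t_k$. Those that start with FR consist of F followed by an output on $t_2,\dots,t_k$. The only separated pattern that starts with FF is $F^k$.

We claim that the rule has at most $1+\binom m2$ outputs. Let $r_l$ be the position of its $l$-th release, with $r_l=m+1$ if there is none. Let $r_l'$ be the corresponding position for a threshold $\theta'>\theta$.

We show by induction that $r_l'\le r_l$. Suppose that $l$ is the first index with $r_l'>r_l$. Before position $r_l$, both runs have exactly $l-1$ releases, and each release of the second run is no later than its counterpart. The depletion of the second run at $r_l$ is therefore no larger than that of the first, and so it is below $\theta'$. The second run must release there, a contradiction.

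Thus the integer $r_1+\dots+r_m$ decreases strictly whenever an increase of $\theta$ changes the output. It lies between $m(m+1)/2$ and $1+(m-1)(m+1)$. These numbers differ by $\binom m2$, which proves the claim. The number of separated patterns is at most

$$1+\Bigl(1+\binom k2\Bigr)+\Bigl(1+\binom{k-1}2\Bigr)=(k-1)^2+3 .$$

Finally, assume that $\tau_V\ge k(t_k-t_1)$. Each term of $D_j$ then lies in $(1-1/k,1)$. After $l\ge1$ releases we therefore have $l-1<D_j<l$, and $D_j$ decreases strictly until the next release. Hence $RF^{m-1}$ and all words $R^lF^aRF^b$ of length $m$, with $l\ge1$ and $a,b\ge0$, are separated. These are $1+\binom m2$ distinct outputs of the rule, both for $m=k$ and for $m=k-1$. ∎

## References

[Dobrunz and Stevens, 1997] Dobrunz, L. and Stevens, C. (1997). Heterogeneity of release probability, facilitation, and depletion at central synapses. *Neuron*, 18:995–1008.

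[Maass and Sontag, 2000] Maass, W. and Sontag, E. D. (2000). Neural systems as nonlinear filters. *Neural Computation*, 12:1743–1772.

[Maass and Zador, 1999] Maass, W. and Zador, A. M. (1999). Dynamic stochastic synapses as computational units. *Neural Computation*, 11:903–917.

[Madow, 1949] Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354.

[Nagumo and Sato, 1972] Nagumo, J. and Sato, S. (1972). On a response characteristic of a mathematical neuron model. *Kybernetik*, 10:155–164.

[Natschläger and Maass, 2001] Natschläger, T. and Maass, W. (2001). Computing the optimally fitted spike train for a synapse. *Neural Computation*, 13:2477–2494.

[Nguyen et al., 2025] Nguyen, D. A., Araya, E., Fono, A., and Kutyniok, G. (2025). Time to spike? Understanding the representational power of spiking neural networks in discrete time. *Proc. of ICML 2025*. arXiv:2505.18023.
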